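\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title[Distance-Monotone Classifiers for Functional Data]{Sharp Limits of Distance-Monotone Classifiers on Perfectly Classifiable Gaussian Functional Data}
\author{Claude}
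\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast distance-monotone classifiers can approach perfect classification of functional data. A classifier is distance-monotone if moving a curve toward every positive training curve and away from every negative one never lowers its score. This class contains nearest neighbour rules, and the kernel classifier of Wakayama and Imaizumi (2024) with any radial kernel, any convex nonincreasing loss and any tuning. We consider two Gaussian classes with a common injective covariance under the Delaigle--Hall condition. Suppose that the eigenvalues and the coefficients of the mean difference are asymptotic to multiples of $j^{-\alpha}$ and $j^{-\beta}$, with $\alpha>1$ and $a=(2\beta-1)/\alpha\in(0,1)$. Then the best expected error in the class is $n^{-\cot^2(\pi a/4)+o(1)}$. A sign-constrained Fisher discriminant attains this rate without knowing $\alpha$ or $\beta$, and removing the constraint makes its error stretched exponentially small. For arbitrary spectra, every distance-monotone classifier has expected error above $n^{-(\log\log n)^{2+\eps}}$ for infinitely many $n$, for each $\eps>0$, and this fails for $\eps=0$. The polynomial lower bound survives truncation of the noise to a large compact ellipsoid. Hence the Delaigle--Hall condition and an entropy bound do not imply exponential convergence of the kernel classifier.
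\end{abstract}

\maketitle

\section{Introduction}

Many classifiers for functional data compare a new curve with the training curves through their $L^2$-distances. Examples are nearest neighbour rules \citep{biau}, kernel smoothing \citep{ferraty}, and support vector machines \citep{rossi}. In these methods, being close to a training curve counts as evidence for its label and never against it. We call such classifiers \textit{distance-monotone}, or monotone for short.

\textit{Perfect classification} is a feature of infinite-dimensional data identified by \citet{dh}. Under a divergence condition on the mean difference and the covariance, called the Delaigle--Hall condition, linear rules have arbitrarily small error. \citet{berrendero} explained the phenomenon by the mutual singularity of Gaussian measures, and \citet{dai} and \citet{kraus} gave trained classifiers whose errors vanish.

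The speed of this convergence was taken up by \citet{wi}. Against the logarithmic minimax rate of \citet{meister}, they stated an exponential bound for penalized risk minimization with a decreasing loss in a reproducing kernel Hilbert space (RKHS). Their main assumptions are the Delaigle--Hall condition and an entropy bound, and their argument goes through the margin analysis of \citet{kb}. The entropy bound excludes Gaussian processes, although their first simulation design is Gaussian with polynomially decaying coefficients. It is natural to ask what rate such a classifier can reach on Gaussian data, and whether a better radial kernel, decreasing loss or tuning rule would help.

This study gives a sharp limit for all monotone classifiers at once. Consider two Gaussian classes with a common covariance. Let the eigenvalues be asymptotic to a multiple of $j^{-\alpha}$ and the coefficients of the mean difference to a multiple of $j^{-\beta}$, where $\alpha>1$ and $a=(2\beta-1)/\alpha\in(0,1)$. With $R$ the misclassification error, we prove
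\begin{align}\label{eq:intro}
 \inf_{\hat f_n\ \mathrm{monotone}}\Ep R(\hat f_n)=n^{-\cot^2(\pi a/4)+o(1)}.
\end{align}
The lower bound holds for each fixed distribution, even if the classifier is tuned with knowledge of it. The upper bound is attained by a quadratic program that uses only the sample. Without its sign constraint, the same program has error at most $\exp(-cn^{(1-a)/4})$, so the polynomial rate is the cost of monotonicity. In the same model, the maximum margin hyperplane has the smaller exponent $a^{-2}$ in probability. The logistic classifier with the Gaussian kernel and the best tuning lies between these two exponents.

No other spectrum is much more favourable. In every Gaussian model with a common injective covariance, every monotone classifier has expected error above $n^{-(\log\log n)^{2+\eps}}$ infinitely often. On the other hand, $n^{-(\log\log n)^2}$ is attained in some model. Both facts come from an exact series test.

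Earlier results concern different regimes. \citet{gadat} and \citet{wang} obtained minimax excess risks for Gaussian functional data with positive Bayes error, and the former also proved a logarithmic lower bound for nearest neighbours. Maximum margin and logistic classifiers for anisotropic Gaussian mixtures were analysed at finite Mahalanobis distance by \citet{cao}, \citet{minsker} and \citet{buna}. \citet{cui} derived power laws for support vector machines when a single Gaussian population is labelled by a hyperplane. The closest result in spirit is that of \citet{efron}, who showed in finite dimension that logistic regression loses efficiency to Fisher's discriminant as the classes move apart. To our knowledge, no sharp rate was known for monotone classifiers at infinite Mahalanobis distance.

Our proofs rest on two ideas. First, we construct a hyperplane that separates the sample with the opposite orientation to a controlled perturbation of the true means. Reflection in this hyperplane forces every monotone rule to err. Comparing a point with its mirror image is the device behind two-point symmetrization \citep{bt}. Second, we solve the dual problem, which is to find the best discriminant direction in an ellipsoid. Here we draw on the fact that a Gaussian sample fills out an ellipsoid of radius $\sqrt{2\log n}$ \citep{goodman}, and on the convex hull view of support vector machines \citep{bb}.

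We note that the lower bound is not caused by the unboundedness of Gaussian curves. It persists for truncated Gaussian data that satisfy the assumptions of \citet{wi}, and so their exponential bound needs an additional hypothesis.

Section \ref{sec:pre} describes the model and the classifiers. Section \ref{sec:main} states the main results and outlines the proofs. Section \ref{sec:rkhs} applies them to the RKHS classifier, and Section \ref{sec:concl} concludes. Full proofs are in the appendix.

\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2([0,1])$. For operators, $\|\cdot\|$ is the operator norm. $N(x,C)$ is the Gaussian measure with mean $x$ and covariance $C$, and $\Phi$ is the standard normal distribution function. The relation $\sim$ means that the ratio tends to one. Constants, including those implicit in $\lesssim$ and $O(\cdot)$, may depend on the distribution but not on $n$. Throughout,
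\[
 r_n=\sqrt{2\log n},\qquad\text{so that}\qquad n\Phi(-r_n)\le\min\{1/2,(4\pi\log n)^{-1/2}\}\quad(n\ge2).
\]

\section{Preliminary}\label{sec:pre}

\subsection{Problem Setting}
We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$ with $\Pr(Y=\pm1)=p_\pm$ and $p_0=\min\{p_+,p_-\}>0$. Except in Section \ref{sec:bounded}, we work in the \textit{Gaussian model}
\begin{align}\label{eq:model}
 X=m_Y+Z,\qquad Z\text{ has law }N(0,C)\text{ and is independent of }Y.
\end{align}
Here $m_\pm\in L^2$, and $C$ is an injective trace class covariance operator with eigenvalues $\theta_1\ge\theta_2\ge\dots>0$ and orthonormal eigenbasis $(\phi_j)$. We put
\[
 \mu=\tfrac12(m_+-m_-)=\sum_j\mu_j\phi_j,\qquad \sigma(v)=\|C^{1/2}v\|.
\]
The error of a measurable $f:L^2\to\R$ is $R(f)=\Pr(Yf(X)\le0)$. A classifier $\hat f_n$ is a measurable function of the sample and the input, and $\Ep R(\hat f_n)$ is its error averaged over the sample.

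\subsection{Methodology: Monotone Classifiers}

\begin{definition}[Distance-Monotonicity]
Given the sample, $f:L^2\to\R$ is \textit{monotone} if $f(x)\le f(x')$ whenever
\[
 Y_i\bigl(\|x-X_i\|-\|x'-X_i\|\bigr)\ge0\qquad\text{for all }i=1,\dots,n.
\]
A classifier is monotone if it is almost surely a monotone function.
\end{definition}

The RKHS classifier of \citet{wi} is
\begin{align}\label{eq:erm}
 \argmin_{f\in\mH}\ \frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda\|f\|_\mH^2,\qquad\lambda>0.
\end{align}
We call the kernel of $\mH$ \textit{radial} if it equals $\psi(\|x-x'\|)$ with $\psi$ nonincreasing. For a continuous positive definite kernel of this form on $L^2$, the function $\psi$ is automatically nonincreasing \citep{schoenberg}. We also define the closed convex cone
\[
 \mW=\Bigl\{\sum_{i=1}^n\nu_iY_iX_i:\ \nu_i\ge0,\ \sum_{i=1}^n\nu_iY_i=0\Bigr\}.
\]

\begin{lemma}\label{lem:examples}
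The following functions are monotone, however their parameters depend on the sample.
\begin{enumerate}
\item[(a)] $b+\sum_i\nu_iY_i\psi(\|x-X_i\|)$ with $\nu_i\ge0$ and $\psi$ nonincreasing. This includes \eqref{eq:erm} for every radial kernel and every convex nonincreasing $\ell:\R\to[0,\infty)$.
\item[(b)] $\ip wx-b$ with $w\in\mW$. This includes the maximum margin hyperplane.
\item[(c)] The sum of the labels of the $k$ nearest neighbours, with ties broken by index.
\end{enumerate}
\end{lemma}

Part (a) also covers kernel smoothing, and gradient descent on the unpenalized loss in $\mH$, started at zero and stopped at any time.

We now define the classifier that attains \eqref{eq:intro}. Let $\hat m_\pm$ be the sample means of the two classes, and set
\[
 \hat m=\tfrac12(\hat m_++\hat m_-),\quad\hat\mu=\tfrac12(\hat m_+-\hat m_-),\quad
 \hat C=\frac1n\sum_{i=1}^n(X_i-\hat m_{Y_i})\otimes(X_i-\hat m_{Y_i}).
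\]
With $\rho=n^{-1/4}$, consider the strictly concave criterion
\[
 \hat J(w)=2\ip w{\hat\mu}-\ip w{(\hat C+\rho)w}.
\]
The \textit{sign-constrained Fisher discriminant} is $\hat f^{\rm sc}_n(x)=\ip{\hat w}{x-\hat m}$, where $\hat w$ maximizes $\hat J$ over $\mW$. It is monotone by Lemma \ref{lem:examples}(b). Maximizing over all of $L^2$ instead gives the usual ridge discriminant $\hat f_n^{\rm ridge}$. Both are set to zero if a class is empty.

\section{Main Result on Convergence of Monotone Classifiers}\label{sec:main}

\subsection{Conditions}

\begin{assumption}[Delaigle--Hall Condition]\label{a:dh}
$\sum_j\mu_j^2/\theta_j=\infty$.
\end{assumption}

In the model \eqref{eq:model}, this is equivalent to $\inf_fR(f)=0$ \citep{dh,berrendero}. Our lower bound needs nothing more. The upper bound needs the series to diverge faster than a logarithm.

\begin{assumption}[Superlogarithmic Divergence]\label{a:log}
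The function $S(t)=\sum_{j:\theta_j\ge t}\mu_j^2/\theta_j$ satisfies $S(t)/\log(1/t)\to\infty$ as $t\downarrow0$.
\end{assumption}

Explicit exponents are obtained under the next condition, which implies the previous two.

\begin{assumption}[Power Decay]\label{a:power}
$\theta_j\sim c_\theta j^{-\alpha}$ and $|\mu_j|\sim c_\mu j^{-\beta}$, where $c_\theta,c_\mu>0$, $\alpha>1$, and
\[
 a:=\frac{2\beta-1}{\alpha}\in(0,1).
\]
\end{assumption}

For such sequences, $a>0$ says that $\mu\in L^2$, and the Delaigle--Hall condition is $a\le1$. Only the endpoint $a=1$ is left out.

\subsection{The Exponent Function}
For $r>0$, define
\[
 \mE_r=\{\mu+C^{1/2}g:\|g\|\le r\},\qquad\Lambda(r)=\max_{w\in\mE_r}\frac{\ip w\mu}{\sigma(w)}.
\]
The ellipsoid $\mE_r$ is compact, and under Assumption \ref{a:dh} it does not contain zero. Thus $\Lambda$ is finite and nondecreasing. It is the best signal-to-noise ratio of a direction in $\mE_r$, and it can be computed from
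\[
 A(\kappa)=\sum_j\frac{\theta_j\mu_j^2}{\theta_j^2+\kappa^2},\qquad
 B(\kappa)=\sum_j\frac{\kappa\mu_j^2}{\theta_j^2+\kappa^2},\qquad\kappa>0.
\]

\begin{proposition}[Duality]\label{prop:dual}
Under Assumption \ref{a:dh}, for every $r>0$,
\begin{align}\label{eq:formula}
 \Lambda(r)^2=\min_{\kappa:\,A(\kappa)>r^2}\Bigl\{A(\kappa)+\frac{B(\kappa)^2}{A(\kappa)-r^2}\Bigr\}.
\end{align}
In particular $\Lambda(r)>r$. Moreover, there are $u\neq0$ and $q$ in $L^2$ with
\begin{align}\label{eq:u}
 u=\mu-C^{1/2}q,\qquad\|q\|=\Lambda(r),\qquad\ip u\mu=-r\sigma(u).
\end{align}
\end{proposition}

\subsection{Convergence Result}
The first theorem holds for every sample size and for all monotone functions simultaneously.

\begin{theorem}[Lower Bound]\label{thm:lower}
Consider the model \eqref{eq:model} under Assumption \ref{a:dh}, and let $n\ge2$. With probability at least $1-n\Phi(-r_n)$, every measurable monotone $f$ satisfies
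\[
 R(f)\ge p_0\,\Phi\bigl(-\Lambda(r_n+1)-1\bigr).
\]
In particular, the expected error of every monotone classifier is at least half of the right-hand side.
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
Consider the model \eqref{eq:model} under Assumption \ref{a:log}. For every $\eps\in(0,1)$ there is $c>0$ such that, for all large $n$,
\[
 \Ep R(\hat f_n^{\rm sc})\le2\exp\bigl\{-\tfrac12\Lambda((1-\eps)r_n)^2\bigr\}+\exp(-n^c).
\]
\end{theorem}

Under power decay, the two bounds have the same exponent.

\begin{theorem}[Exact Exponent]\label{thm:power}
Consider the model \eqref{eq:model} under Assumption \ref{a:power}. Then
\[
 \inf_{\hat f_n\ \mathrm{monotone}}\Ep R(\hat f_n)=n^{-\cot^2(\pi a/4)+o(1)},\qquad
 \Ep R(\hat f_n^{\rm sc})=n^{-\cot^2(\pi a/4)+o(1)}.
\]
In contrast, $\Ep R(\hat f_n^{\rm ridge})\le\exp(-cn^{(1-a)/4})$ for some $c>0$ and all large $n$.
\end{theorem}

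To reach an expected error $\delta$, the best monotone classifier therefore needs $\delta^{-\tan^2(\pi a/4)+o(1)}$ curves, whereas a power of $\log(1/\delta)$ suffices without monotonicity. The ridge bound is included only for this comparison, and we have not optimized it.

The exponent $\cot^2(\pi a/4)$ is unbounded as $a\downarrow0$. The next theorem determines how far beyond polynomial rates one can go by choosing the distribution freely.

\begin{theorem}[Series Test]\label{thm:series}
Let $(\omega_n)_{n\ge3}$ be nondecreasing with $1\le\omega_n\le\log n$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are a model \eqref{eq:model} and monotone classifiers $\hat f_n$ with $\Ep R(\hat f_n)\le n^{-\omega_n}$ for all large $n$.
\item[(ii)] $\displaystyle\sum_{n\ge3}\frac1{n\sqrt{\omega_n}\,\log n}=\infty$.
\end{enumerate}
In particular, for every model \eqref{eq:model}, all monotone $\hat f_n$ and every $\eps>0$, we have $\Ep R(\hat f_n)>n^{-(\log\log n)^{2+\eps}}$ for infinitely many $n$. This statement is false for $\eps=0$.
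\end{theorem}

\subsection{Proof Overview}
Translate the data so that $m_\pm=\pm\mu$. The argument has three steps.

\textbf{Step (i): A hyperplane with the wrong orientation.} Take $u$ from \eqref{eq:u} with $r$ slightly above $r_n$. The maximum of $n$ standard normal variables rarely exceeds $r_n$. Hence the hyperplane $u^\perp$ separates the sample, with the positive curves on the side of $-u$.

\textbf{Step (ii): Reflection.} For $z$ near this hyperplane, $z-u$ is closer than $z+u$ to every positive curve and farther from every negative one. A monotone rule thus has error bounded away from zero on the two classes $N(\pm u,C)$. These differ from the true classes by Cameron--Martin shifts of size $\Lambda(r)$, which gives Theorem \ref{thm:lower}.

\textbf{Step (iii): Convex hulls.} The convex hull of each class nearly contains an ellipsoid of radius $(1-\eps)r_n$. Hence $\mW$ nearly contains the direction that attains $\Lambda((1-\eps)r_n)$. Under Assumption \ref{a:log}, this direction has norm at least $n^{-o(1)}$, so errors of order $n^{-c}$ do not matter. This gives Theorem \ref{thm:upper}. Theorems \ref{thm:power} and \ref{thm:series} then reduce to the growth of $\Lambda$.

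\section{Consequences for the RKHS Classifier}\label{sec:rkhs}

\subsection{Gaussian Kernel and Logit Loss}
Let $\hat f_{h,\lambda}$ be the classifier \eqref{eq:erm} with $\ell(t)=\log(1+e^{-t})$ and the RKHS $\mH_h$ of the kernel $\exp(-\|x-x'\|^2/h)$. Let $\hat f_n^{\rm mm}(x)=\ip{\hat v}x-\hat b$ be the maximum margin hyperplane. That is, $(\hat v,\hat b)$ maximizes $\min_iY_i(\ip v{X_i}-b)$ over $\|v\|=1$ and $b\in\R$. We set $\hat f_n^{\rm mm}=0$ if a class is empty or the sample is not strictly separable.

\begin{theorem}\label{thm:svm}
Consider the model \eqref{eq:model} under Assumption \ref{a:power}. Then $-\log R(\hat f_n^{\rm mm})/\log n\to a^{-2}$ in probability. Moreover, for every $\eps>0$, with probability tending to one,
\[
 n^{-\cot^2(\pi a/4)-\eps}\le\inf_{h,\lambda>0}R(\hat f_{h,\lambda})\le n^{-a^{-2}+\eps}.
\]
\end{theorem}

Since $\pi a/4<\tan(\pi a/4)<a$ on $(0,1)$, we have
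\[
 1<a^{-2}<\cot^2(\pi a/4)<(16/\pi^2)\,a^{-2}.
\]
Margin maximization is therefore strictly suboptimal among monotone rules. The exponent of the best tuned RKHS classifier is determined within the factor $16/\pi^2<1.63$.

\begin{example}\label{ex:scenario}
Scenario 1 of \citet{wi} uses a sine basis with $\alpha=2$, and $\beta=1.3$ or $1.4$ in the perfectly classifiable cases. For the full series, the exponents are as follows.
\begin{center}
\begin{tabular}{cccc}
$\beta$&$a$&maximum margin&best monotone rule\\\hline
$1.3$&$0.8$&$1.56$&$1.89$\\
$1.4$&$0.9$&$1.23$&$1.37$
\end{tabular}
\end{center}
Their simulation cuts the series at $j=50$ and penalizes the kernel coefficients instead of the RKHS norm. The table is therefore not a prediction of their plotted curves.
\end{example}

\subsection{Bounded Functional Data}\label{sec:bounded}
Under Assumption \ref{a:power}, fix $0<\tau<\frac12\min\{\alpha-1,2\beta-1\}$ and put $\|z\|_\tau^2=\sum_jj^{2\tau}\ip z{\phi_j}^2$. The \textit{truncated model} is $X=Y\mu+Z$, where $Z$ is independent of $Y$ and follows $N(0,C)$ conditioned on $\|Z\|_\tau\le M$.

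\begin{theorem}\label{thm:bounded}
For every sufficiently large $M$, the truncated model has the following properties.
\begin{enumerate}
\item[(a)] It satisfies the Delaigle--Hall condition. The curve $X$ lies in a compact set whose $\eps$-entropy in $L^2$ is $O(\eps^{-1/\tau})$, and every ball centred in its support has positive probability.
\item[(b)] $\inf_{f\in\mH_h}R(f)=0$ for every $h>0$.
\item[(c)] All monotone classifiers satisfy $\Ep R(\hat f_n)\ge n^{-\cot^2(\pi a/4)-o(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Exponential Convergence]
The Gaussian kernel is universal on compact subsets of $L^2$ \citep{cs}, and with the coefficients of Example \ref{ex:scenario} all covariance functions are bounded. The truncated model then meets the hypotheses of Theorem 1 in \citet{wi}. Yet the excess risk of \eqref{eq:erm} is at least polynomial for every choice of $\lambda$, so that theorem does not hold as stated. Its proof uses a Lipschitz constant for a $\{-1,1\}$-valued perfect classifier. Such a constant exists only if the class supports are a positive distance apart, which the Delaigle--Hall condition does not guarantee.
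\end{remark}

\section{Conclusion and Discussion}\label{sec:concl}

For Gaussian classes with a common covariance, the error of monotone classifiers is governed by $\Lambda(\sqrt{2\log n})$. Under power decay, this gives the exact exponent $\cot^2(\pi a/4)$. For general spectra, it gives a sharp barrier just beyond polynomial rates. To converge faster, a rule based on $L^2$-distances must let closeness to some training curves count against their labels, as Fisher's discriminant does.

Three questions remain. We have not found the exact exponent of the tuned Gaussian kernel classifier within the interval of Theorem \ref{thm:svm}. Our upper bound does not cover the endpoint $a=1$, where Assumption \ref{a:log} fails. Finally, we have not treated unequal covariances.

\appendix

\section{Proof of Lemma \ref{lem:examples}}

In (a), every summand is monotone. The first-order condition for \eqref{eq:erm} gives this form with $\nu_i=-s_i/(2\lambda n)$, where $s_i\le0$ is a subgradient of $\ell$ at the $i$th fitted margin.

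In (b), the constraint $\sum_i\nu_iY_i=0$ gives $\ip wx=-\frac12\sum_i\nu_iY_i\|x-X_i\|^2+\text{const}$, so (a) applies. The Karush--Kuhn--Tucker conditions place the maximum margin direction in $\mW$.

In (c), take $x,x'$ as in the definition. A positive curve ranked ahead of a negative one at $x$ remains ahead at $x'$. If no new negative curve enters the $k$ nearest neighbours at $x'$, the vote does not decrease. If one enters, all positive neighbours of $x$ are ahead of it and hence are still neighbours, so again the vote does not decrease.\qed

\section{Proof of the Duality Formula}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
The functions $A$ and $B$ are smooth and positive. By Assumption \ref{a:dh}, $A$ decreases strictly from $\infty$ to $0$. Hence $\{A>r^2\}$ is an interval $(0,\kappa_r)$, and $G=A+B^2/(A-r^2)$ tends to infinity at both ends. Let $\kappa$ be a minimizer, evaluate all functions there, and set $s=B/(A-r^2)>0$. Then
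\[
 G=A+sB,\qquad0=G'=(1-s^2)A'+2sB'.
\]
Define $u,w\in L^2$ by their coefficients
\begin{align}\label{eq:uw}
 u_j=\frac{\kappa(\kappa-s\theta_j)}{\theta_j^2+\kappa^2}\,\mu_j,\qquad
 w_j=\frac{\kappa(\kappa+\theta_j/s)}{\theta_j^2+\kappa^2}\,\mu_j.
\end{align}
Substitution gives
\begin{align}\label{eq:ident}
 w=\mu+\frac{Cu}{\kappa s},\qquad u=\mu-\frac s\kappa Cw,\qquad
 \ip u\mu=-\kappa sr^2,\qquad\ip w\mu=\frac{\kappa G}s.
\end{align}
Since
\[
 A'=-\sum_j\frac{2\kappa\theta_j\mu_j^2}{(\theta_j^2+\kappa^2)^2},\qquad
 B'=\sum_j\frac{(\theta_j^2-\kappa^2)\mu_j^2}{(\theta_j^2+\kappa^2)^2},
\]
we also have $\ip uw=-\kappa^2G'/(2s)=0$. Pair the first identity in \eqref{eq:ident} with $u$ and the second with $w$. This yields
\[
 \sigma(u)=\kappa sr,\qquad\sigma(w)=\kappa\sqrt G/s.
\]
Therefore $w\in\mE_r$ and $\ip w\mu/\sigma(w)=\sqrt G$. Also $\ip u\mu=-r\sigma(u)<0$, and $u=\mu-C^{1/2}q$ with $q=(s/\kappa)C^{1/2}w$ of norm $\sqrt G$.

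Every $w'\in\mE_r$ satisfies $\ip u{w'}\le\ip u\mu+r\sigma(u)=0$. This means that $\ip{w'}\mu\le\ip{C^{1/2}w'}q\le\sqrt G\,\sigma(w')$. Hence $\Lambda(r)=\sqrt G$.
\end{proof}

\section{Proof of the Convergence Results}

\subsection{Additional Notation}
Monotonicity and all our classifiers are compatible with translation of the data, so we assume $m_\pm=\pm\mu$ and write $X_i=Y_i\mu+Z_i$. Let $\mK_\pm$ be the convex hull of the curves with label $\pm1$, and let $J(w)=2\ip w\mu-\sigma(w)^2$. Under Assumption \ref{a:dh}, define
\begin{align}\label{eq:d}
 d(r)=\min_{w\in\mE_r}\|w\|=\max_{\|v\|=1}\{\ip v\mu-r\sigma(v)\}>0.
\end{align}
The second expression is the dual formula for the distance to a compact convex set. Since $C^{1/2}$ has dense range, $d(r)\downarrow0$ as $r\to\infty$.

We use four standard facts.
\begin{enumerate}
\item[(G1)] If $N(x,C)(U)\ge\Phi(t)$, then $N(x+C^{1/2}q,C)(U)\ge\Phi(t-\|q\|)$. This follows from the Cameron--Martin formula and the Neyman--Pearson lemma; see \citet{kl98}.
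\item[(G2)] If $W$ is centred Gaussian with $\Ep\|W\|^2\le v$, then $\Pr(\|W\|>t)\le2e^{-t^2/(4v)}$. Indeed, Jensen's inequality gives $\Ep e^{\|W\|^2/(4v)}\le\sqrt2$.
\item[(G3)] A $\delta$-separated subset of $\{C^{1/2}e:\|e\|=1\}$ has log-cardinality $O(\delta^{-2})$. This is Sudakov's inequality \citep[Theorem 3.18]{lt} for the process $e\mapsto\ip eZ$.
\item[(G4)] For $1\le t\le n$, with probability at least $1-e^{-t}$, we have $\|n^{-1}\sum_iZ_i\otimes Z_i-C\|\lesssim\sqrt{t/n}$ \citep{kl17}.
\end{enumerate}
Lemmas \ref{lem:hull}--\ref{lem:flat}, used below, are proved in Appendix \ref{app:tech}.

\subsection{Full Proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $u,q$ from Proposition \ref{prop:dual} with $r=r_n+1$. The variables $Y_i\ip u{Z_i}/\sigma(u)$ are standard normal. With probability at least $1-n\Phi(-r_n)$ they are all at most $r_n$, and then
\begin{align}\label{eq:wrong}
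 Y_i\ip u{X_i}=\ip u\mu+Y_i\ip u{Z_i}\le-\sigma(u)\qquad\text{for all }i.
\end{align}
Fix a sample satisfying \eqref{eq:wrong} and a monotone $f$. If $|\ip uz|\le\sigma(u)$, then for all $i$,
\[
 Y_i\bigl(\|z+u-X_i\|^2-\|z-u-X_i\|^2\bigr)=4Y_i\ip u{z-X_i}\ge0.
\]
Hence $f(z+u)\le f(z-u)$, so $f(z+u)\le0$ or $f(z-u)\ge0$. Integrating over $z$ with respect to $N(0,C)$ gives
\begin{align}\label{eq:pair}
 N(u,C)\{f\le0\}+N(-u,C)\{f\ge0\}\ge2\Phi(1)-1>0.68.
\end{align}
One of the two terms is at least $\Phi(-1)$, since $\Phi(-1)<0.16$. As $\pm\mu=\pm u\pm C^{1/2}q$, (G1) shows that $N(\mu,C)\{f\le0\}$ or $N(-\mu,C)\{f\ge0\}$ is at least $\Phi(-1-\Lambda(r))$. These are the two conditional errors of $f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $r=(1-\eps)r_n$.

\textbf{(i) The ellipsoid is not too close to zero.} Let $v=\sum_{\theta_j\ge t}\theta_j^{-1}\mu_j\phi_j$. Then $\ip v\mu=\sigma(v)^2=S(t)$ and $\|v\|^2\le S(t)/t$. By \eqref{eq:d}, $d(r)\ge r\sqrt t$ whenever $S(t)\ge4r^2$. For any fixed $\eta>0$, Assumption \ref{a:log} allows $t=n^{-\eta}$ for large $n$. Thus $d(r)\ge n^{-o(1)}$.

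\textbf{(ii) A comparison direction.} Let $w_*=\mu+C^{1/2}g\in\mE_r$ attain $\Lambda(r)$. Since $\Lambda(r)>r$,
\[
 \|w_*\|^2\le\ip{w_*}\mu+r\sigma(w_*)\le2\ip{w_*}\mu.
\]
Let $c_1=\eps/10$, $L=\min\{\Lambda(r),n^{c_1/8}\}$, and $t_*=L^2/\ip{w_*}\mu$. Then
\[
 J(t_*w_*)=2L^2-L^4/\Lambda(r)^2\ge L^2.
\]
Moreover $t_*\le2L^2/d(r)^2$ and $\|t_*w_*\|\le2L^2/d(r)$, and both bounds are at most $n^{c_1/4+o(1)}$.

\textbf{(iii) Approximation in the cone.} On the event of Lemma \ref{lem:hull}, there are $x_\pm\in\mK_\pm$ within $n^{-c_1}$ of $\pm w_*$. The vector $w=t_*(x_+-x_-)/2$ lies in $\mW$ and satisfies $\|w-t_*w_*\|\le n^{-3c_1/4+o(1)}$. Therefore
\[
 |J(w)-J(t_*w_*)|\le n^{-c_1/2+o(1)},\qquad\rho\|w\|^2\le n^{c_1/2-1/4+o(1)}.
\]
Both tend to zero, so $J(w)-2\rho\|w\|^2\ge L^2-1>1$ for large $n$. If the event of Lemma \ref{lem:plugin} also holds, then $R(\hat f_n^{\rm sc})\le2e^{-L^2/2}$. Hence
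\[
 \Ep R(\hat f_n^{\rm sc})\le2e^{-\Lambda(r)^2/2}+2\exp(-n^{c_1/4}/2)+\exp(-n^{c_1})+\exp(-n^{1/3}),
\]
and we may take $c=c_1/5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
By Lemma \ref{lem:power}, Assumption \ref{a:log} holds and $\Lambda(r)\sim r\cot(\pi a/4)$. Since $-\log\Phi(-t)\sim t^2/2$ and $r_n^2/2=\log n$, Theorem \ref{thm:lower} gives the lower bound. Theorem \ref{thm:upper} with $\eps\downarrow0$ gives the upper bound.

For the ridge discriminant,
\[
 \sup_{w\in L^2}\{J(w)-2\rho\|w\|^2\}=\sum_j\frac{\mu_j^2}{\theta_j+2\rho}\ge\frac1{3\rho}\sum_{\theta_j\le\rho}\mu_j^2\gtrsim\rho^{a-1}=n^{(1-a)/4}.
\]
Lemma \ref{lem:plugin} completes the proof, since $(1-a)/4<1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:series}]
Let $N_k=\lceil\exp(4^k)\rceil$. The sum of $1/(n\log n)$ over $N_k\le n<N_{k+1}$ tends to $\log4$. As $\omega_n$ is nondecreasing, (ii) is equivalent to
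\begin{align}\label{eq:cond}
 \sum_k\omega_{N_k}^{-1/2}=\infty.
\end{align}

\textbf{(i) implies (ii).} The error tends to zero, so Assumption \ref{a:dh} holds. Let $w\in\mE_r$ attain $\Lambda(r)$ and put $v=w/\|w\|$. By \eqref{eq:d},
\[
 d(2r)\ge(\Lambda(r)-2r)\sigma(v),\qquad d(r)\le\ip vw\le(\Lambda(r)+r)\sigma(v).
\]
Hence $d(2r)/d(r)\ge(\Lambda(r)-2r)/(\Lambda(r)+r)$, which is trivially true when the right side is negative. It follows that
\[
 1-\frac{d(2r)}{d(r)}\le\frac{3r}{\Lambda(r)}.
\]
The positive sequence $d(2^k)$ decreases to zero, so $\sum_k\{1-d(2^{k+1})/d(2^k)\}=\infty$. Thus
\begin{align}\label{eq:osgood}
 \sum_k\frac{2^k}{\Lambda(2^k)}=\infty.
\end{align}
By (i) and Theorem \ref{thm:lower}, $\Lambda(r_n+1)\ge r_n\sqrt{\omega_n}/2$ for large $n$. For large $k$ we have $2^k\le r_{N_k}\le2^{k+1}-1$, so $\Lambda(2^{k+1})\ge2^{k-1}\sqrt{\omega_{N_k}}$. Now \eqref{eq:osgood} gives \eqref{eq:cond}.

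\textbf{(ii) implies (i).} Take any orthonormal basis and $p_\pm=1/2$. For $j\ge1$, define
\[
 \eta_j=\frac1{4\sqrt{\omega_{N_{j+1}}}},\qquad T_j=\prod_{i<j}(1-\eta_i),\qquad\mu_j^2=\eta_jT_j,\qquad\theta_j=4^{-j}\mu_j^2.
\]
By \eqref{eq:cond}, $T_j\to0$, so $\sum_{i\ge j}\mu_i^2=T_j$. The sequences $\mu_j^2$ and $\theta_j$ are positive, decreasing and summable. The bound $\omega_n\le\log n$ gives $\eta_j\gtrsim2^{-j}$, and hence $\log(1/\theta_j)=O(j)$. Since $S(\theta_j)\ge4^j$, Assumption \ref{a:log} holds.

For large $n$, let $r=r_n/2$ and let $k$ be the largest integer with $4^{k+1}\le3r^2$. Then $w=\sum_{j>k}\mu_j\phi_j$ lies in $\mE_r$, because $\sum_{j\le k}\mu_j^2/\theta_j\le4^{k+1}/3$. Moreover
\[
 \ip w\mu=T_{k+1},\qquad\sigma(w)^2=\sum_{j>k}4^{-j}\mu_j^4\le\frac{\eta_{k+1}^2T_{k+1}^2}{3\cdot4^k}.
\]
By maximality, $4^{k+2}>3r^2=\frac32\log n$. In particular $n\le N_{k+2}$, and
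\[
 \Lambda(r_n/2)^2\ge3\cdot4^k\eta_{k+1}^{-2}=3\cdot4^{k+2}\omega_{N_{k+2}}\ge\tfrac92\,\omega_n\log n.
\]
Theorem \ref{thm:upper} with $\eps=1/2$ gives $\Ep R(\hat f_n^{\rm sc})\le2n^{-9\omega_n/4}+\exp(-n^c)$. This is at most $n^{-\omega_n}$ for large $n$.

For the last assertions, take $\omega_n=\min\{\log n,\max\{1,(\log\log n)^{2+\eps}\}\}$. The series in (ii) converges for $\eps>0$ and diverges for $\eps=0$.
\end{proof}

\section{Proof of the Results on the RKHS Classifier}

\begin{proof}[Proof of Theorem \ref{thm:svm}]
Let $v$ attain the maximum in \eqref{eq:d} for $r=r_n$. With probability tending to one, both labels occur and $Y_i\ip v{X_i}\ge\ip v\mu-r_n\sigma(v)=d(r_n)$ for all $i$. The maximum margin is then at least $d(r_n)$. Write $\hat\sigma=\sigma(\hat v)$ and $D_\pm=\ip{\hat v}\mu\mp\hat b$, so that
\begin{align}\label{eq:mmrisk}
 R(\hat f_n^{\rm mm})=p_+\Phi(-D_+/\hat\sigma)+p_-\Phi(-D_-/\hat\sigma).
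\end{align}

Fix $\delta\in(0,1)$, put $r=(1-\delta^2)r_n$, and work also on the event of Lemma \ref{lem:hull} with $\eps=\delta^2$. The points $\pm(\mu-rC\hat v/\hat\sigma)$ are within $n^{-c_1}$ of $\mK_\pm$, and $\pm\hat f_n^{\rm mm}\ge d(r_n)$ on $\mK_\pm$. Together with \eqref{eq:d}, this gives, for every $t>0$,
\begin{align}\label{eq:sandwich}
 D_\pm\ge r\hat\sigma+d(r_n)-n^{-c_1},\qquad\tfrac12(D_++D_-)=\ip{\hat v}\mu\le t\hat\sigma+d(t).
\end{align}
By Lemma \ref{lem:power}, $d(t)\sim ct^{-\gamma}$ with $\gamma=a/(1-a)$. In particular $n^{-c_1}=o(d(r_n))$. Set $\zeta_n=r_n\hat\sigma/d(r_n)$. Taking $t=(1\pm\delta)r_n$ in \eqref{eq:sandwich} yields
\[
 \frac{1-(1+\delta)^{-\gamma}}{\delta+\delta^2}-o(1)\le\zeta_n\le\frac{(1-\delta)^{-\gamma}-1}{\delta-\delta^2}+o(1).
\]
Since $\delta$ is arbitrary, $\zeta_n\to\gamma$ in probability.

Now use \eqref{eq:sandwich} with $t=r_n$. Each ratio $D_\pm/(r_n\hat\sigma)$ is at least $1-\delta^2+(1-o(1))/\zeta_n$, and their average is at most $1+1/\zeta_n$. Both ratios therefore converge in probability to $1+1/\gamma=1/a$. The first claim follows from \eqref{eq:mmrisk}.

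For $\hat f_{h,\lambda}$, the upper bound follows from Lemma \ref{lem:flat}. The lower bound follows from Lemma \ref{lem:examples}(a), Theorem \ref{thm:lower} and Lemma \ref{lem:power}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
The choice of $\tau$ gives $\|\mu\|_\tau<\infty$ and $\sum_jj^{2\tau}\theta_j<\infty$. Consider $s$ and $u$ in the proof of Proposition \ref{prop:dual} for large $r$. By Lemma \ref{lem:power}, $sB\le\Lambda(r)^2\lesssim r^2$ and $B\gtrsim A>r^2$, so $s$ is bounded. By \eqref{eq:uw}, $|u_j|\le(1+s)|\mu_j|$. Hence every sufficiently large $M$ satisfies
\[
 \|u-\mu\|_\tau\le M/2\ \text{ for all large }r,\qquad N(0,C)\{\|z\|_\tau\le M/2\}\ge0.9.
\]
Let $D=\{\|z\|_\tau\le M\}$. The truncated noise has a density with respect to $N(0,C)$ that lies between $1$ and $10/9$ on $D$.

(a) The curve $X$ lies in the Sobolev ellipsoid $\{\|x\|_\tau\le M+\|\mu\|_\tau\}$, which is compact and has the classical entropy bound $O(\eps^{-1/\tau})$. The claim on balls is the definition of the support. The truncated noise is invariant under a sign change of any one coordinate. It is therefore centred, and its covariance $C_D$ has eigenfunctions $\phi_j$ with eigenvalues in $(0,10\theta_j/9]$. So the Delaigle--Hall series diverges.

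\citet{wi} phrase the condition through the marginal covariance $C_D+p\Delta\otimes\Delta$, where $p=p_+p_-$ and $\Delta=2\mu$. This form also holds. Let $(\vartheta_j,e_j)$ be the eigenpairs of that operator, $\psi_k=\sum_{j\le k}\vartheta_j^{-1}\ip\Delta{e_j}e_j$, and $s_k=\ip{\psi_k}\Delta$. Their ratio is $s_k^2/\ip{\psi_k}{C_D\psi_k}=s_k/(1-ps_k)$. It diverges because
\[
 s_k\uparrow\sup_{v\ne0}\frac{\ip v\Delta^2}{\ip v{C_Dv}+p\ip v\Delta^2}=\frac1p.
\]

(b) Let $v_k=\sum_{j\le k}\theta_j^{-1}\mu_j\phi_j$. The function $e^{-\|x\|^2/h}\ip{v_k}x$ belongs to $\mH_h$ by \eqref{eq:fock} below. Its error is at most $\frac{10}9\Phi(-(\sum_{j\le k}\mu_j^2/\theta_j)^{1/2})$, which tends to zero.

(c) We repeat the proof of Theorem \ref{thm:lower}. The event \eqref{eq:wrong} now fails with probability at most $\frac{10}9n\Phi(-r_n)\to0$. In deriving \eqref{eq:pair}, restrict $z$ further to $\|z\|_\tau\le M/2$. Then $z\pm u\in\pm\mu+D$. With $U_\pm=\{\pm f\le0\}\cap(\pm\mu+D)$, we obtain
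\[
 N(u,C)(U_+)+N(-u,C)(U_-)\ge0.58>2\Phi(-1).
\]
By (G1), $N(\pm\mu,C)(U_\pm)\ge\Phi(-\Lambda(r_n+1)-1)$ for one of the signs. On subsets of $\pm\mu+D$, the truncated class distribution dominates $N(\pm\mu,C)$. Thus $R(f)\ge p_0\Phi(-\Lambda(r_n+1)-1)$ on the event \eqref{eq:wrong}, and Lemma \ref{lem:power} finishes the proof.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

The first lemma is a quantitative, one-sided convex hull version of the ellipsoid limit of \citet{goodman}.

\begin{lemma}\label{lem:hull}
In the model \eqref{eq:model}, let $\eps\in(0,1)$, $r=(1-\eps)r_n$ and $c_1=\eps/10$. For large $n$, with probability at least $1-\exp(-n^{c_1})$, every point of $\pm\mE_r$ is within distance $n^{-c_1}$ of $\mK_\pm$, for both signs.
\end{lemma}

\begin{proof}
Let $k=\lceil n^\eps\rceil$ and fix a unit vector $e$. The variables $\xi_i=\sum_j\theta_j^{-1/2}\ip e{\phi_j}\ip{Z_i}{\phi_j}$ are standard normal. The residuals $Z_i'=Z_i-\xi_iC^{1/2}e$ are centred Gaussian, independent of all $(\xi_l,Y_l)$, and satisfy $\Ep\|Z_i'\|^2\le\tr C$.

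For each label $y$, the number of indices with $Y_i=y$ and $\xi_i\ge r$ is binomial with mean at least
\[
 np_0\Phi(-r)=n^{2\eps-\eps^2-o(1)}\ge2k.
\]
By the Chernoff bound, it is at least $k$ except with probability $e^{-k/4}$. The average of the first $k$ such curves is $y\mu+\bar\xi C^{1/2}e+\bar Z'$ with $\bar\xi\ge r$. Conditionally on all $(\xi_l,Y_l)$, (G2) gives $\|\bar Z'\|\le k^{-1/4}$ except with probability $2\exp\{-k^{1/2}/(4\tr C)\}$. The same holds for the indices with $\xi_i\le-r$.

Take convex combinations of the two averages. For both labels, the whole segment $\{y\mu+tC^{1/2}e:|t|\le r\}$ is then within $k^{-1/4}$ of $\mK_y$, except with probability $\exp(-ck^{1/2})$. Here $c>0$ does not depend on $e$.

By (G3), the set $\{C^{1/2}e:\|e\|=1\}$ contains a $k^{-1/8}$-net of log-cardinality $O(k^{1/4})$. A union bound over this net proves the claim with distance $k^{-1/4}+rk^{-1/8}\le n^{-c_1}$ and failure probability $\exp(-ck^{1/2}/2)\le\exp(-n^{c_1})$.
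\end{proof}

\begin{lemma}\label{lem:plugin}
In the model \eqref{eq:model}, for large $n$, the following holds with probability at least $1-\exp(-n^{1/3})$. If $\hat w$ maximizes $\hat J$ over a set $W\subset L^2$, which may depend on the sample, and $V=\sup_{w\in W}\{J(w)-2\rho\|w\|^2\}>1$, then $x\mapsto\ip{\hat w}{x-\hat m}$ has error at most $e^{-V/2}$.
\end{lemma}

\begin{proof}
Apply the Chernoff bound, (G2), and (G4) with $t=n^{2/5}$. With the stated probability, each class has at least $np_0/2$ curves, and
\[
 \|\hat m_\pm-m_\pm\|^2\le\rho/4,\qquad\Bigl\|\frac1n\sum_iZ_i\otimes Z_i-C\Bigr\|\le\rho/4.
\]
The difference $n^{-1}\sum_iZ_i\otimes Z_i-\hat C$ is a convex combination of the two operators $(\hat m_\pm-m_\pm)^{\otimes2}$. Hence $\|\hat C-C\|\le\rho/2$.

Put $D_\pm(w)=\pm\ip w{m_\pm-\hat m}$. Both $2D_\pm(w)$ and $2\ip w\mu$ differ from $2\ip w{\hat\mu}$ by at most $\sqrt\rho\,\|w\|\le(1+\rho\|w\|^2)/2$. Therefore, for every $w$,
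\[
 2D_\pm(w)-\sigma(w)^2\ge\hat J(w)-\tfrac12,\qquad\hat J(w)\ge J(w)-2\rho\|w\|^2-\tfrac12.
\]
At $\hat w$ we get $2D_\pm-\sigma^2\ge V-1>0$. Thus $D_\pm>0$ and $D_\pm^2/\sigma^2\ge2D_\pm-\sigma^2\ge V-1$. The two conditional errors are $\Phi(-D_\pm/\sigma)\le\frac12e^{-(V-1)/2}\le e^{-V/2}$.
\end{proof}

\begin{lemma}\label{lem:power}
Assumption \ref{a:power} implies Assumption \ref{a:log}, and $B(\kappa)/A(\kappa)\to\cot(\pi a/2)$ as $\kappa\downarrow0$. Moreover, for some $c>0$, as $r\to\infty$,
\[
 \Lambda(r)\sim r\cot(\pi a/4),\qquad d(r)\sim cr^{-a/(1-a)}.
\]
\end{lemma}

\begin{proof}
The function $T(t)=\sum_{\theta_j\le t}\mu_j^2$ satisfies $T(t)\sim bt^a$ as $t\downarrow0$ for some $b>0$, and $T(t)\lesssim t^a$ for all $t>0$. Thus $S(t)\ge\{T(2t)-T(t)\}/(2t)\gtrsim t^{a-1}$ for small $t$, which gives Assumption \ref{a:log}.

Let $\chi$ be smooth and positive on $(0,\infty)$, with $\chi(\infty)=0$ and $|\chi'(s)|\lesssim(1+s)^{-2}$. Fubini's theorem, dominated convergence and integration by parts give, as $\kappa\downarrow0$,
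\begin{align}\label{eq:abel}
 \sum_j\mu_j^2\chi(\theta_j/\kappa)=-\int_0^\infty T(\kappa s)\chi'(s)\,ds\sim ab\kappa^a\int_0^\infty s^{a-1}\chi(s)\,ds.
\end{align}
The choices $\chi(s)=s/(1+s^2)$ and $\chi(s)=1/(1+s^2)$ yield
\[
 A(\kappa)\sim\frac{\pi ab\,\kappa^{a-1}}{2\cos(\pi a/2)},\qquad B(\kappa)\sim\frac{\pi ab\,\kappa^{a-1}}{2\sin(\pi a/2)}.
\]
So $B/A\to k_0:=\cot(\pi a/2)$. In \eqref{eq:formula}, the interval $(0,\kappa_r)$ shrinks to zero as $r\to\infty$, so $B/A\to k_0$ uniformly on it. On this interval, $y=A/r^2-1$ ranges over $(0,\infty)$. Hence
\[
 \frac{\Lambda(r)^2}{r^2}\to\min_{y>0}\Bigl\{1+y+k_0^2\frac{(1+y)^2}y\Bigr\}=\Bigl(k_0+\sqrt{1+k_0^2}\Bigr)^2=\cot^2(\pi a/4).
\]

For $d$, put $w_\kappa=\kappa(C+\kappa)^{-1}\mu$ and $r(\kappa)=\sigma(w_\kappa)/\kappa$. Since $w_\kappa=\mu-Cw_\kappa/\kappa$, we have $w_\kappa\in\mE_{r(\kappa)}$ and $\ip{w_\kappa}\mu-r(\kappa)\sigma(w_\kappa)=\|w_\kappa\|^2$. By \eqref{eq:d}, $d(r(\kappa))=\|w_\kappa\|$. Apply \eqref{eq:abel} with $\chi(s)=(1+s)^{-2}$ and $\chi(s)=s(1+s)^{-2}$. It shows that $\|w_\kappa\|^2$ and $r(\kappa)^2$ are asymptotic to positive multiples of $\kappa^a$ and $\kappa^{a-1}$. As $r(\kappa)$ is continuous and decreasing, the claim follows.
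\end{proof}

The last lemma combines two known limits, vanishing regularization \citep{rosset} and large bandwidth \citep{keerthi}. We give a proof for the present setting.

\begin{lemma}\label{lem:flat}
In the model \eqref{eq:model}, if the sample contains both labels and is strictly linearly separable, then $\inf_{h,\lambda>0}R(\hat f_{h,\lambda})\le R(\hat f_n^{\rm mm})$.
\end{lemma}

\begin{proof}
Call $f$ feasible if $Y_if(X_i)\ge1$ for all $i$. Let $F(x)=\ip wx-b$ be the unique feasible affine function with minimal $\|w\|$. It is a positive multiple of $\hat f_n^{\rm mm}$. Expanding $e^{2\ip x{x'}/h}$ shows that $\mH_h$ consists of the functions
\begin{align}\label{eq:fock}
 f(x)=e^{-\|x\|^2/h}\sum_{k\ge0}\frac{(2/h)^{k/2}}{\sqrt{k!}}\ip{g_k}{x^{\otimes k}},\qquad\|f\|_{\mH_h}^2=\sum_{k\ge0}\|g_k\|^2<\infty,
\end{align}
with symmetric tensors $g_k$. With $Q=\max_i\|X_i\|^2$, the function $e^{(Q-\|x\|^2)/h}F(x)$ is feasible. So the feasible $f_h\in\mH_h$ of minimal norm exists and satisfies
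\[
 \|f_h\|_{\mH_h}^2\le e^{2Q/h}\bigl(b^2+h\|w\|^2/2\bigr).
\]
Write $f_h(x)=e^{-\|x\|^2/h}\{\ip{w_h}x-b_h+e_h(x)\}$, where $e_h$ collects the terms with $k\ge2$. As $h\to\infty$, the norm bound gives $\limsup\|w_h\|\le\|w\|$. By the Cauchy--Schwarz inequality, it also gives $e_h(x)=O(h^{-1/2})$ for each $x$. Feasibility for both labels keeps $b_h$ bounded. Every weak limit point of $(w_h,b_h)$ defines a feasible affine function whose slope has norm at most $\|w\|$, so it equals $(w,b)$. Thus $f_h\to F$ pointwise.

Next fix $h$ and let $\lambda\downarrow0$. Comparison with large multiples of $f_h$ shows that the empirical loss of $\hat f_{h,\lambda}$ tends to zero. Hence $M_\lambda=\min_iY_i\hat f_{h,\lambda}(X_i)$ tends to infinity, and so does $L_\lambda=\|\hat f_{h,\lambda}\|_{\mH_h}\ge M_\lambda$. Comparison with the multiple of $f_h$ of norm $L_\lambda$ gives $\ell(M_\lambda)\le n\ell(L_\lambda/\|f_h\|_{\mH_h})$. Since $\ell(t)\sim e^{-t}$, we obtain
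\[
 M_\lambda\ge L_\lambda/\|f_h\|_{\mH_h}-\log n-o(1).
\]
The feasible functions $\hat f_{h,\lambda}/M_\lambda$ therefore have norms tending to $\|f_h\|_{\mH_h}$. The feasible set is closed and convex, so they converge to $f_h$ in $\mH_h$, and hence uniformly.

Along a suitable sequence $(h,\lambda)$, positive multiples of $\hat f_{h,\lambda}$ thus converge pointwise to $F$. Since $\Pr(F(X)=0)=0$, their errors converge to $R(F)$ by dominated convergence.
\end{proof}

\end{document}
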